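# Adaptive Control of 2×2 Hyperbolic PDEs and Freeway Traffic from Neural Operator Gains of Any Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Congested freeway traffic is described by the Aw–Rascle–Zhang (ARZ) model, a 2×2 hyperbolic system whose relaxation time is poorly known. Lv, Wang, Zhang and Yu showed that adaptive backstepping regulates linear 2×2 hyperbolic PDEs when a neural operator supplies the kernels, provided the operator is accurate enough and bounds on the coefficients are known. We remove both requirements by replacing their identifier with a gradient law that corrects the learned gain itself. The controller uses noise-free full-state measurements and the exact transit time from the actuator to the opposite boundary. It solves no kernel equation. For any initial gain error, and for coefficients that are time-invariant or have a bounded square-integrable drift, the state decays at least like $\exp(-(1-o(1))\,t\ln t/(2T))$, where $T$ is the round-trip time. The bound is linear in the initial state. When the boundary reflection is nonzero, no deterministic causal controller guarantees a better constant than $1/(2T)$ against such drift, even if it knows the nominal plant. With the gain adapted in $H^1$, the same decay holds for small Lipschitz solutions of diagonal quasilinear systems, including the nonlinear ARZ model with unknown relaxation time.

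## 1 Introduction

In dense traffic, small speed disturbances travel upstream and develop into stop-and-go waves. The ARZ model [2,3] describes them by two coupled hyperbolic PDEs. One of its parameters, the relaxation time, depends on driver behavior and is hard to measure. A boundary controller for this model must therefore cope with unknown coefficients while remaining cheap enough to run online.

### 1.1 Backstepping and adaptive control for traffic

Backstepping brings a known linear 2×2 system to rest in finite time, and it stabilizes a known quasilinear system locally [4]. Known time-varying coefficients are treated in [5]. Yu and Krstic applied the method to the linearized ARZ model, with known [6] and unknown [7] parameters. The book of Anfinsen and Aamo [8] develops adaptive state and output feedback for linear hyperbolic PDEs, with asymptotic regulation. For finitely many constant parameters, exact identification yields exponential regulation [9]. A design that continuously updates an estimate of the plant must also keep recomputing its gain.

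### 1.2 Learned gains in PDE control

Neural operators (NOs) such as DeepONet [10] can replace the kernel solver [11–13]. Lamarque et al. [14] placed an NO inside an adaptive loop. Lv, Wang, Zhang and Yu [1] did so for 2×2 systems with unknown spatially varying couplings; see also [15] for constant couplings.

Their main result [1, Theorem 4] is our starting point. It assumes known constant speeds, known coefficient bounds, and an NO error below a threshold $\epsilon_0$. It gives convergence without a rate, together with an estimate $S(t)\le CS(0)e^{CS(0)}$, where $S$ collects the squared states and parameter errors. The required NO is provided on a compact set of parameter estimates.

Recent extensions also require an accurate NO. Krstic [16] proves local asymptotic regulation of nonlinear Volterra PDEs, assuming that the estimates stay in a Lipschitz-bounded set. Zhang et al. [17] prove exponential stability for known, slowly varying couplings under an explicit accuracy condition.

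The architecture of [1] does need a threshold, because its identifier does not see the NO error. Take zero couplings, zero reflection and an exactly initialized identifier. The estimates then never move. The erroneous feedback $m(1,t)=\epsilon\int_0^1m\,dx$ for $m_t=\mu m_x$ admits the solution $e^{z(x+\mu t)}$ whenever $z=\epsilon(1-e^{-z})$, and this equation has a positive root if $\epsilon>1$.

We instead let the closed loop measure and correct the gain error. Several ingredients come from finite-dimensional theory:

- direct adaptation through a predictor [18];
- normalization without an additive constant, which Miller and Shahab used to obtain exponential stability [19,20];
- delayed gradient updates [21];
- loss bounds relative to an arbitrary comparator [22];
- step sizes driven by accumulated errors [23].

We also use the classical device of solving a hyperbolic system sideways [24].

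***Contributions:***

- Theorem 1 gives global stability for an initial gain of any accuracy, without known coefficient bounds or a compactness hypothesis. It assumes full-state measurement and one known transit time. In the setting of [1], convergence becomes superexponential and the bound becomes linear in the initial state.
- The coefficients may drift, with no restriction on their rate of variation. For nonzero reflection, Theorem 2 shows that our decay exponents are optimal to leading order in the worst case over the drift.
- Theorem 3 extends the superexponential decay to small Lipschitz solutions of diagonal quasilinear plants with unknown nonlinearities. This covers the nonlinear ARZ model, whereas the proof in [1] covers its linearization.

***Organization of paper:*** Section 2 presents the models and the nominal design. Section 3 establishes the properties of the gain and defines its correction. Section 4 proves stability and optimality. Section 5 treats quasilinear plants, and Section 6 concludes.

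**Notation.** We write $X=(u,m)$. The norm and inner product of $L^2=L^2(0,1)^2$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. We set $H^1=H^1(0,1)^2$ and $\|X\|_{1,\infty}=\|X\|_\infty+\|X_x\|_\infty$. The exact gain is $K$, the NO output is $K_0$, and the corrected gain is $\hat K$.

## 2 Models and Nominal Control Design

### 2.1 ARZ traffic model

On a road of length $L$, the density $\rho$ and speed $v$ satisfy

$$
\begin{gathered}
\rho_t+(\rho v)_x=0,\qquad (\partial_t+v\partial_x)(v-V(\rho))=\frac{V(\rho)-v}{\tau_{\rm r}},\\
(\rho v)(0,t)=\rho^*v^*,\qquad v(L,t)=v^*+U(t).
\end{gathered}\tag{1}
$$

The function $V\in C^3$ is known, $V'<0$, and $v^*=V(\rho^*)>0$. The relaxation time $\tau_{\rm r}>0$ is unknown. The equilibrium is congested, meaning that $v^*+\rho^*V'(\rho^*)<0$.

Put $u=v-V(\rho)$ and $m=v-v^*$, and rescale $x$ to $[0,1]$. Then (1) takes the diagonal quasilinear form

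$$
\begin{gathered}
u_t+\Lambda(x,X)u_x=f_1(x,X),\qquad m_t-M(x,X)m_x=f_2(x,X),\\
u(0,t)=G(m(0,t)),\qquad m(1,t)=U(t),
\end{gathered}\tag{2}
$$

with $\Lambda=v/L$, $M=-(v+\rho V'(\rho))/L$, $f_1=f_2=-u/\tau_{\rm r}$ and $G(m)=v^*+m-V(\rho^*v^*/(v^*+m))$. We return to (2) in Section 5.

### 2.2 Coupled 2×2 hyperbolic PDEs

Consider the linear plant

$$
\begin{aligned}
u_t+\lambda(x)u_x&=c_1(x,t)u+c_2(x,t)m, & u(0,t)&=r(t)m(0,t),\\
m_t-\mu(x)m_x&=c_3(x,t)u+c_4(x,t)m, & m(1,t)&=U(t).
\end{aligned}\tag{3}
$$

Set $y(t)=m(0,t)$ and

$$
\phi_1(x)=\int_0^x\frac{d\xi}{\lambda(\xi)},\quad \phi_2(x)=\int_0^x\frac{d\xi}{\mu(\xi)},\quad D=\phi_2(1),\quad T=\phi_1(1)+\phi_2(1).
$$

**Assumption 1.** The speeds $\lambda,\mu\in C^1([0,1])$ are positive, and $c_i,r$ are bounded and measurable. The state, including $y$, is measured. The transit time $D$ is known.

For the analysis only, fix bounded measurable *nominal* coefficients $c_i^\circ(x),r^\circ$ and a measurable *drift bound* $\delta$ such that

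$$
|c_i(x,t)-c_i^\circ(x)|\le\delta(t),\qquad |r(t)-r^\circ|\le\delta(t).
$$

The plant of [1] has $\delta=0$. Let $\bar c$ bound all actual and nominal coefficients in absolute value. We may assume $\delta\le2\bar c$, and we put $\bar b=e^{\bar cD}$. In Sections 2–4, $C$ denotes constants that depend only on $\lambda,\mu,\bar c$ and the adaptation gain $\gamma$ introduced below.

Solutions are understood along characteristics. For $X_0\in L^2$ and $U\in L^2_{\rm loc}$, successive approximations give a unique solution $X\in C([0,\infty);L^2)$ with $y\in L^2_{\rm loc}$. For $0\le t-t'\le T$ it satisfies the standard estimates

$$
\begin{aligned}
\|X(t)\|&\le C\big(\|X(t')\|+\|U\|_{L^2(t',t)}\big),\\
\|X(t)\|_\infty&\le C\big(\|X(t')\|_\infty+\|U\|_{L^\infty(t',t)}\big).
\end{aligned}\tag{4}
$$

The nominal backstepping kernels solve, on $0\le\xi\le x\le1$,

$$
\begin{gathered}
\mu(x)K^u_x-(\lambda(\xi)K^u)_\xi=(c_1^\circ(\xi)-c_4^\circ(x))K^u+c_3^\circ(\xi)K^m,\\
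\mu(x)K^m_x+(\mu(\xi)K^m)_\xi=c_2^\circ(\xi)K^u+(c_4^\circ(\xi)-c_4^\circ(x))K^m,\\
K^u(x,x)=-\frac{c_3^\circ(x)}{\lambda(x)+\mu(x)},\qquad \mu(0)K^m(x,0)=\lambda(0)r^\circ K^u(x,0).
\end{gathered}
$$

If $\lambda,\mu\in C^2$ and $c_i^\circ\in C^1$, this Goursat system has $C^1$ coefficients and data, and hence a unique $C^1$ solution [4, Theorem A.2]. For the nominal plant, integration by parts then shows that $z=m-\int_0^x(K^uu+K^mm)\,d\xi$ satisfies

$$
z_t=\mu z_x+c_4^\circ z,\qquad z(0,t)=y(t).\tag{5}
$$

Thus the control error $z(1,t)$ appears in $y$ after the delay $D$, multiplied by a positive number. Our design rests on this fact.

## 3 The Gain Kernel and Its Online Correction

### 3.1 Properties of the gain

The first lemma extends this consequence of (5) to rough, drifting coefficients.

**Lemma 1** [Prediction]. *For given coefficients, $X(t)$ determines $y$ on $[t,t+D]$, and*

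$$
\|y\|_{L^2(t,t+D)}\le C\|X(t)\|.\tag{6}
$$

*There is $K\in L^2$, depending only on the nominal plant, with $\|K\|\le C$, such that for almost every $t\ge0$*

$$
\begin{gathered}
y(t+D)=b(t)\big[U(t)-\langle K,X(t)\rangle+w(t)\big],\\
1/\bar b\le b(t)\le\bar b,\qquad |w(t)|\le C\|\delta\|_{L^2(t,t+D)}\|X(t)\|.
\end{gathered}\tag{7}
$$

*If $\lambda,\mu\in C^2$ and $c_i^\circ\in C^1$, then $K=(K^u,K^m)(1,\cdot)$, so $K$ is $C^1$.*

**Proof.** Let $x=\ell(\tau)$, with $\dot\ell=-\mu(\ell)$, be the characteristic from $(1,t)$ to $(0,t+D)$. Let $\Omega$ be the triangle $t\le\tau\le t+D$, $0\le x\le\ell(\tau)$.

Suppose $Z=(Z_1,Z_2)$ solves (3) in $\Omega$, with a source $f$ added to the PDEs and a source $f_0$ added to the condition at $x=0$. Take either $q=1$, or $q=2$ with zero sources, and set

$$
N(\tau)=\int_0^{\ell(\tau)}\Big(\frac{|Z_1|^q}{\lambda}+(1+\bar c)^2\frac{|Z_2|^q}{\mu}\Big)dx.
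$$

On differentiating, the terms in $Z_2$ at $x=\ell$ cancel. This leaves

$$
\dot N+|Z_2(0,\tau)|^q+|Z_1(\ell(\tau),\tau)|^q\le CN+C\|f(\cdot,\tau)\|_{L^1(0,\ell)}+|f_0(\tau)|.\tag{8}
$$

For $q=2$ and $Z=X$, Gronwall's inequality gives

$$
\sup_\tau\int_0^{\ell(\tau)}|X|^2dx+\int_t^{t+D}\big(y(\tau)^2+u(\ell(\tau),\tau)^2\big)d\tau\le C\|X(t)\|^2.\tag{9}
$$

This proves (6). By linearity it also shows that $X(t)$ determines the solution in $\Omega$.

Integrating the $m$-equation along $\ell$ gives

$$
y(t+D)=b(t)\Big[U(t)+\int_t^{t+D}\kappa u\,d\tau\Big],\qquad b(t)=e^{\int_t^{t+D}c_4},\quad \kappa=c_3e^{-\int_t^\tau c_4},
$$

where all integrands are evaluated on $\ell$. Let $X^\circ$ be the nominal solution in $\Omega$ with $X^\circ(t)=X(t)$, and let $\kappa^\circ$ be the nominal weight. By (9), $-\int\kappa^\circ u^\circ d\tau$ is a bounded linear functional of $X(t)$. It is the same functional for every $t$, and we write it as $\langle K,X(t)\rangle$. The identity in (7) then holds with

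$$
w(t)=\int_t^{t+D}(\kappa-\kappa^\circ)u^\circ d\tau+\int_t^{t+D}\kappa\,(u-u^\circ)\,d\tau.
$$

We have $|\kappa-\kappa^\circ|\le C(\delta(\tau)+\int_t^{t+D}\delta)$. Hence the first integral obeys the bound in (7), by Cauchy–Schwarz and (9).

For the second integral, apply (8) with $q=1$ to $Z=X-X^\circ$. Here $Z(t)=0$, $|f|\le C\delta|X^\circ|$ and $|f_0|\le\delta|y^\circ|$. Therefore

$$
\int_t^{t+D}|u-u^\circ|\,d\tau\le C\int_t^{t+D}\delta\,\big(\|X^\circ\|_{L^1(0,\ell)}+|y^\circ|\big)d\tau\le C\|\delta\|_{L^2(t,t+D)}\|X(t)\|.
$$

Finally, for a smooth nominal plant, (5) gives $y(t+D)=b\,z(1,t)$. Comparing this with (7) as $t\downarrow0$, for arbitrary smooth compactly supported $X_0$, identifies $K$. ∎

The second lemma bounds the state by one round trip of the output. Define

$$
Y(t)=\int_{\max(t-T,0)}^ty^2d\tau+\mathbf 1_{\{t<T\}}\|X_0\|^2.
$$

**Lemma 2** [Reconstruction]. *There is $C_0$, depending only on $\lambda,\mu,\bar c$, such that every solution of (3) satisfies*

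$$
\|X(t)\|^2\le C_0Y(t+D),\qquad t\ge0,\tag{10}
$$

$$
\|X(t)\|_\infty\le C_0\operatorname*{ess\,sup}_{[t-T,t]}\big(|U|+\|X\|\big),\qquad t\ge T.\tag{11}
$$

**Proof.** Use the coordinates $\alpha=t-\phi_1(x)$ and $\beta=t+\phi_2(x)$. The boundary $x=0$ becomes $\beta=\alpha$, and $x=1$ becomes $\beta-\alpha=T$. The PDEs become

$$
u_\beta=\frac{\mu}{\lambda+\mu}(c_1u+c_2m),\qquad m_\alpha=\frac{\lambda}{\lambda+\mu}(c_3u+c_4m).\tag{12}
$$

For $0\le\alpha\le\beta\le\alpha+T$, consider the locally bounded function

$$
P(\alpha,\beta)=\int_\alpha^\beta|m(\alpha,\beta')|\,d\beta'+\int_\alpha^\beta|u(\alpha',\beta)|\,d\alpha'.
$$

Integrating (12) from the diagonal gives, along almost every characteristic,

$$
|u|\le C(|y(\alpha)|+P),\qquad |m|\le C(|y(\beta)|+P).\tag{13}
$$

Fix $[\alpha,\beta]$, and let $\bar P(l)$ be the supremum of $P$ over its subintervals of length at most $l$. Inserting (13) into the definition of $P$ yields $\bar P(l)\le C\int_\alpha^\beta|y|+C\int_0^l\bar P$. By Gronwall's inequality,

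$$
P(\alpha,\beta)\le C\int_\alpha^\beta|y|.\tag{14}
$$

If $t\ge T-D$, both coordinates of $(x,t)$ lie in $[t+D-T,t+D]$. Then (13) and (14) give (10), and also $\|X(t)\|_\infty\le C\|y\|_{L^\infty(t+D-T,t+D)}$. Together with (7), the latter proves (11).

If $t<T-D$, insert the bound $|U(\tau)|\le C(|y(\tau+D)|+\|X(\tau)\|)$, which follows from (7), into (4). Gronwall's inequality again gives (10). ∎

### 3.2 Correction of the neural operator gain

Evaluate an NO once, at any guess of the coefficients, and let $K_0\in L^2$ be the resulting gain. We assume nothing about $K_0-K$. It contains both the network error and the effect of a wrong guess.

Choose a Hilbert space $\mathcal H\subset L^2$ of corrections, with $\|\psi\|\le\|\psi\|_{\mathcal H}$. Define $\Gamma:L^2\to\mathcal H$ by $(\psi,\Gamma X)_{\mathcal H}=\langle\psi,X\rangle$, so that $\|\Gamma X\|_{\mathcal H}\le\|X\|$. We use three choices:

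- $\mathcal H=L^2$, for which $\Gamma$ is the identity;
- a finite-dimensional subspace of $L^2$, for which $\Gamma$ is the orthogonal projection;
- $\mathcal H=H^1$, for which $\Gamma=(1-\partial_x^2)^{-1}$ with Neumann conditions.

Fix $\gamma>0$ and $p\in[0,1/4]$, and put $g(s)=\gamma(1+s)^{-p}$. The controller is

$$
U(t)=\langle\hat K(t),X(t)\rangle,\qquad \hat K(t)=K_0+\Delta(t),\tag{15}
$$

$$
\dot\Delta(t)=-g(s(t))\frac{y(t)\,\Gamma X(t-D)}{\|X(t-D)\|^2},\qquad \dot s=\eta^2,\qquad \eta(t)=\frac{|y(t)|}{\|X(t-D)\|},\tag{16}
$$

with $\Delta(0)=0$ and $s(0)=0$. We set $\dot\Delta=0$ and $\eta=0$ when $t\le D$ or $X(t-D)=0$. By (7), for almost every $t>D$,

$$
|y(t)|=\eta(t)\|X(t-D)\|,\qquad \eta(t)\le\bar b\|\hat K(t-D)-K\|+C,\qquad \|\dot\Delta\|_{\mathcal H}\le g(s)\eta.\tag{17}
$$

In particular, the normalization creates no singularity.

## 4 Stabilization under the Corrected Gain

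### 4.1 Global stability and decay

Set $s_0=0$ if $4\gamma D\bar b\le1$. Otherwise we require $p>0$ and set $s_0=(4\gamma D\bar b)^{1/p}$. Any choice with $p>0$ is thus admissible without knowledge of $\bar c$.

**Theorem 1** [Stabilization from a gain of any accuracy]. *Let Assumption 1 hold, and let $p>0$ or $4\gamma D\bar b\le1$. For all $K_0,X_0\in L^2$, the closed loop (3), (15), (16) has a unique global solution. There is a constant $C$, depending only on $\lambda,\mu,\bar c,\gamma$, with the following property. For any $\theta\in\mathcal H$, put*

$$
E(t)=C\Big(s_0+\|\theta\|_{\mathcal H}^2+\|\theta\|_{\mathcal H}^{2/(1-p)}+t\|K_0+\theta-K\|^2+\int_0^t\delta^2d\tau\Big).
$$

*Then, for all $t\ge0$ and $k=\lfloor t/T\rfloor$,*

$$
\|X(t)\|^2\le Ce^{E(t)}\Big(\frac{E(t)}k\Big)^k\|X_0\|^2,\tag{18}
$$

$$
\|\Delta(t)-\theta\|_{\mathcal H}^2+s(t)\le E(t),\tag{19}
$$

*where the $k$-th power equals $1$ if $k=0$. For $t\ge T$,*

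$$
\|X(t)\|_\infty\le C\sup_{[t-T,t]}(1+\|\hat K\|)\|X\|.\tag{20}
$$

**Proof.**

*A. Well-posedness.* Suppose the solution is known up to time $jD$. By Lemma 1, $y$ is then determined on $[jD,(j+1)D]$. The right-hand sides of (16) are bounded there by (17), so $s$ and $\Delta$ follow by integration.

With $\hat K$ now given, (15) is a fixed-point equation for $U$. By (4), it is a contraction in $L^2$ on short intervals of fixed length. This extends the solution uniquely to time $(j+1)D$.

*B. Bound on the accumulated error.* Fix $t^*\ge0$. Replacing the coefficients after $t^*$ by the nominal ones does not change the solution on $[0,t^*]$. We may therefore assume that $\delta=0$ after $t^*$. With the constant from (7), put

$$
\omega(t)=\|K_0+\theta-K\|+C\|\delta\|_{L^2(t,t+D)},\qquad W=\int_0^{t^*}\omega^2dt.
$$

Fubini's theorem gives $W\le2t^*\|K_0+\theta-K\|^2+C\int_0^{t^*}\delta^2$.

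Take the Lyapunov function $V_1=\frac12\|\Delta-\theta\|_{\mathcal H}^2$, and write $F=g(s)\eta$. By (7) and (15),

$$
\langle\Delta(t-D)-\theta,X(t-D)\rangle=\frac{y(t)}{b(t-D)}-w(t-D)-\langle K_0+\theta-K,X(t-D)\rangle.
$$

Also $\|\Delta(t)-\Delta(t-D)\|\le\int_{t-D}^tF$. Hence, for almost every $t>D$,

$$
\dot V_1\le-\frac{g(s)\eta^2}{\bar b}+F(t)\,\omega(t-D)+F(t)\int_{t-D}^tF.
$$

Integrate up to any $t\le t^*+D$. For the last term, use $2F(\tau)F(\tau')\le F(\tau)^2+F(\tau')^2$, which bounds its integral by $D\int_0^tF^2$. Since $\dot s=\eta^2$, we obtain

$$
V_1(t)+\frac{I_1}{\bar b}\le\frac12\|\theta\|_{\mathcal H}^2+\sqrt{I_2W}+DI_2,\qquad I_j=\int_0^{s(t)}g(\sigma)^jd\sigma.\tag{21}
$$

Write $s=s(t)$, and suppose $s>0$. Since $g$ is nonincreasing, $I_1\ge sg(s)$. Since $1+\sigma\ge(1+s)\sigma/s$ on $[0,s]$,

$$
I_2\le\frac{sg(s)^2}{1-2p}\le2sg(s)^2.
$$

Dividing (21) by $g(s)$ gives

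$$
\frac s{\bar b}\le\frac{\|\theta\|_{\mathcal H}^2}{2g(s)}+\sqrt{2sW}+2Dg(s)s.
$$

If $s>s_0$, then $4D\bar b\,g(s)\le1$, so the last term is at most $s/(2\bar b)$. Moreover $\sqrt{2sW}\le s/(4\bar b)+2\bar bW$. It follows that

$$
s\le s_0\qquad\text{or}\qquad s\le A(1+s)^p+8\bar b^2W,\quad\text{where } A=\frac{2\bar b}{\gamma}\|\theta\|_{\mathcal H}^2.
$$

Young's inequality gives $A(1+s)^p\le A+A^{1/(1-p)}+s/4$. We conclude that

$$
s(t^*+D)\le s_0+C\big(\|\theta\|_{\mathcal H}^2+\|\theta\|_{\mathcal H}^{2/(1-p)}+W\big).\tag{22}
$$

Since $I_2\le\gamma^2s$, (21) also gives $V_1\le\frac12\|\theta\|_{\mathcal H}^2+C(s+W)$. This proves (19) at $t^*$.

*C. Decay of the state.* By (17) and (10), $y^2\le C_0\dot s\,Y$ for almost every $t>D$. For $t\ge t'\ge D$ we have $Y(t)\le Y(t')+\int_{t'}^ty^2$. Gronwall's inequality therefore gives

$$
\int_{t'}^ty^2\le\big(e^{C_0(s(t)-s(t'))}-1\big)Y(t').\tag{23}
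$$

Let $k=\lfloor t^*/T\rfloor$ and $t_j=t^*+D-(k-j)T$ for $0\le j\le k$, so that $t_0\ge D$. From (23) with $t'=D$, and from (6),

$$
Y(t_0)\le Ce^{C_0s(t_0)}\|X_0\|^2.
$$

For $j\ge1$ we have $Y(t_j)=\int_{t_{j-1}}^{t_j}y^2$. With $h_j=C_0(s(t_j)-s(t_{j-1}))$, (23) yields

$$
Y(t_j)\le(e^{h_j}-1)Y(t_{j-1})\le h_je^{h_j}Y(t_{j-1}).
$$

Multiply these inequalities and apply the arithmetic–geometric mean inequality to $h_1,\dots,h_k$. The result is

$$
Y(t_k)\le Ce^{C_0s(t_k)}\Big(\frac{C_0s(t_k)}k\Big)^k\|X_0\|^2.
$$

Now (10) and (22) give (18). Estimate (20) follows from (11) and (15). ∎

To state the resulting rates, define

$$
\mathcal R=\liminf_{t\to\infty}\frac{-\ln\|X(t)\|}{t\ln t}.
$$

**Corollary 1** [Decay rates]. *Under the hypotheses of Theorem 1, the following hold.*

1. *If $\mathcal H=L^2$ and $\delta\in L^2(0,\infty)$, then $\hat K$ and $s$ are bounded and $\mathcal R\ge1/(2T)$. For every $a>0$, $\|X(t)\|\le C_ae^{-at}\|X_0\|$, with $C_a$ independent of $X_0$.*
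2. *If $\mathcal H=L^2$ and $\delta(t)=O(t^{-\nu})$ with $0<\nu\le1/2$, then $\mathcal R\ge\nu/T$.*
3. *Let $\delta\le\delta_0$, let $d$ be the $L^2$ distance from $K-K_0$ to $\mathcal H$, and suppose $\delta_0+d\le1$. Then*
$$\limsup_{t\to\infty}t^{-1}\ln\|X(t)\|\le T^{-1}\ln\big(C(\delta_0+d)\big).$$

*The three asymptotic rates also hold for $\|X(t)\|_\infty$.*

**Proof.** For parts 1 and 2, take $\theta=K-K_0$. Then $E$ is bounded in part 1, and $E=O(t^{1-2\nu}\ln t)$ in part 2. Take logarithms in (18). The exponential bound follows from

$$
(E/k)^k\le e^{-2aTk}\exp(e^{2aT}E).\tag{24}
$$

For part 3, choose $\theta$ with $\|K_0+\theta-K\|$ arbitrarily close to $d$, and use $\limsup E/k\le C(\delta_0^2+\|K_0+\theta-K\|^2)$. By (19), the factor $1+\|\hat K\|$ in (20) grows at most polynomially, so it does not affect any of the rates. ∎

In the setting of [1], $\delta=0$ and a bound $\bar c$ is known. We can then take $\mathcal H=L^2$, $p=0$ and $\gamma\le1/(4D\bar b)$. For **every** value of $\epsilon=\|K_0-K\|$, Theorem 1 gives

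$$
\|X(t)\|^2\le Ce^{C\epsilon^2}\Big(\frac{C\epsilon^2}k\Big)^k\|X_0\|^2,\qquad \|\hat K(t)-K\|\le C\epsilon.
$$

The NO accuracy thus determines the transient bound, but it is no longer a condition for stability. At $\epsilon=0$ we recover the extinction time $T$ of exact backstepping.

If $\mathcal H$ is spanned by the trunk functions of a DeepONet, (16) updates only finitely many output coefficients. Part 3 then gives exponential decay whenever $\delta_0+d$ is small, however inaccurate the branch network is.

### 4.2 Optimality of the rates

Fix $X_0$. A *causal controller* is a deterministic rule that assigns an input $U\in L^2_{\rm loc}$ to each coefficient history, such that histories agreeing on $[0,t]$ receive inputs agreeing on $[0,t]$. This includes every well-posed deterministic feedback. The rule may know the nominal plant and observe the drift as it occurs.

**Theorem 2** [Lower bound]. *Fix a nominal plant with $r^\circ\ne0$, and an initial state whose nominal output is nonzero in $L^2(0,D)$. Let $D<T'<T$. There are $c,C'>0$ with the following property. For every causal controller and every nonincreasing $\delta:[0,\infty)\to(0,1]$, there are a measurable perturbation of $c_3$ alone, bounded by $\delta(t)$, and times $t_n\to\infty$ such that*

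$$
\|X(t_n)\|\ge c\,e^{-C't_n}\,\delta(t_n+T)^{t_n/T'}.\tag{25}
$$

**Proof.**

*A. Construction of the drift.* We work in the coordinates of (12). For a large integer $N$, put

$$
h=T'/N,\qquad J_j=[jh,(j+1)h),\qquad \delta_j=\delta((j+1)h),\qquad S_j=J_{j-N}\times J_j\quad(j\ge N).
$$

The constants $C$ below do not depend on $h$, $j$, $\delta$ or the controller. On $S_j$ we have $|\beta-\alpha-T'|<h$. For small $h$ this keeps $x$ away from $1$, so that $\phi_2(x)<D-h$. Hence

$$
(j+1)h-D<t\le(j+1)h\qquad\text{on }S_j.\tag{26}
$$

Suppose $c_3$ has been chosen on $S_N,\dots,S_{j-1}$ and is nominal elsewhere. Let $X^0$ be the corresponding closed-loop solution. Let $X^1$ be the closed-loop solution obtained by adding $\delta_j\operatorname{sgn}u^0$ to $c_3$ on $S_j$. Keep the option for which $\int_{J_j}|y|$ is larger. By (26), the perturbation is bounded by $\delta(t)$.

By (26) and causality, both options have the same input up to time $(j+1)h-D$. The solution in $\{\beta<\beta_0\}$ depends only on $X_0$, on the coefficients in that set, and on $U$ up to time $\beta_0-D$. Consequently, later choices do not change the solution in $\{\beta<(j+1)h\}$. Let $X$ be the solution for the final coefficient, and put $y_j=\int_{J_j}|y|$.

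*B. The controller cannot cancel the perturbation.* The difference $Z=X^1-X^0$ vanishes for $\beta<jh$. In the strip $\Sigma=\{\beta\in J_j\}$ it solves (12), with the coefficients of $X^1$, with $Z_2=0$ at $x=1$, and with the source

$$
f=\frac{\lambda}{\lambda+\mu}\,\delta_j|u^0|\mathbf 1_{S_j}\ge0
$$

in the second equation. Write $|\cdot|_1$ for the norm of $L^1(\Sigma)$, and put $\zeta=\int_{J_j}|y^1-y^0|$.

Integrate the second equation in $\alpha$. Its integrating factor is positive and bounded above and below, so

$$
|Z_2|_1+\zeta\le C(|f|_1+|Z_1|_1),\qquad \zeta\ge C^{-1}|f|_1-C|Z_1|_1.
$$

Integrate the first equation in $\beta$, over a length at most $h$. This gives $|Z_1|_1\le Ch(|Z_2|_1+\zeta)$. For small $h$ we obtain $|Z_1|_1\le Ch|f|_1$, and then $|f|_1\le C\zeta$. Our choice of option ensures $\zeta\le2y_j$. Therefore

$$
\delta_j\|u^0\|_{L^1(S_j)}\le Cy_j.\tag{27}
$$

*C. Iteration.* For almost every $(\alpha,\beta)\in S_j$, the first equation of (12) and estimate (14) give

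$$
|r^\circ y(\alpha)|\le C|u^0(\alpha,\beta)|+C\int_\alpha^\beta|y^0|.
$$

Here $y^0=y$ before time $jh$, and $\int_{J_j}|y^0|\le y_j$. Put $i=j-N$, integrate over $S_j$, and use (27):

$$
h|r^\circ|y_i\le Cy_j/\delta_j+Ch^2(y_i+\dots+y_j).
$$

Fix $h$ small enough to absorb the term in $y_i$ on the right. For some $B\ge1$ and all $i\ge0$, we get

$$
y_i\le B\max\{y_{i+1},\dots,y_{i+N-1},\;y_{i+N}/\delta_{i+N}\}.
$$

Neither the input nor the drift affects $y$ on $[0,D]$. Hence some $y_{i_0}$ has a fixed positive lower bound. Repeatedly passing to a maximizing index produces $i_0<i_1<\cdots$. At most $i_n/N$ of the first $n$ steps have length $N$, so

$$
y_{i_n}\ge y_{i_0}B^{-i_n}\delta_{i_n}^{\,i_n/N}.
$$

Take $t_n=i_nh$. Since $h\le D$, (6) gives $y_{i_n}\le C\|X(t_n)\|$, and (25) follows. ∎

For $\delta=\delta_0(1+t)^{-\nu}$ with $0<\delta_0\le1$, (25) gives $\mathcal R\le\nu/T'$. Letting $T'\uparrow T$ shows that the constant in part 2 of Corollary 1 is optimal in the worst case over the drift. Letting also $\nu\downarrow1/2$ shows the same for part 1. Taking $\delta\equiv\delta_0$ shows that the rate $T^{-1}\ln(1/\delta_0)$ in part 3, with $d=0$, is optimal to leading order as $\delta_0\to0$.

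Knowing the nominal plant would therefore not improve these leading exponents. We make no optimality claim for the smaller class of time-invariant plants.

## 5 Application to Quasilinear Systems and ARZ Traffic

**Assumption 2.** In (2), the functions $\Lambda,M,f_1,f_2$ are $C^2$ for $x\in[0,1]$ and $X$ near $0$, and $G$ is $C^2$ near $0$. Moreover $f_i(x,0)=0$, $G(0)=0$, and the speeds $\lambda=\Lambda(\cdot,0)$ and $\mu=M(\cdot,0)$ are positive. The state is measured and $D$ is known.

The nominal plant is now the linearization at $0$. Its gain $K$ belongs to $H^1$ by Lemma 1. In this section, $C$ may depend on the nonlinear plant, $\gamma$ and $p$.

**Lemma 3** [Open-loop estimates]. *Under Assumption 2 there is $\varrho_0>0$ with the following property. Let $J=[t_0,t_1]$ have length at most $2T$. Let $X(t_0)$ and $U$ be Lipschitz and satisfy the boundary conditions at $t_0$, with*

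$$
\varrho:=\|X(t_0)\|_{1,\infty}+\|U\|_{W^{1,\infty}(J)}\le\varrho_0.
$$

*Then (2) has a unique Lipschitz solution on $J$, and:*

*(a) $\|X(t)\|_{1,\infty}\le C\varrho$ on $J$.*

*(b) If $J$ has length $2T$, then $\|X(t_1)\|_{1,\infty}\le C\big(\sup_J\|X\|_\infty+\|\dot U\|_{L^\infty(J)}+\varrho^2\big)$.*

*(c) Two such solutions with the same initial state have the same output up to time $t_0+D/2$, and $\|X(t)-X'(t)\|\le C\|U-U'\|_{L^2(t_0,t)}$.*

**Proof.** See Appendix A. ∎

**Theorem 3** [Local stabilization of the quasilinear plant]. *Let Assumption 2 hold. Take $\mathcal H=H^1$, $\gamma>0$, $p\in(0,1/4]$ and any $K_0\in H^1$, and put $\epsilon=\|K_0-K\|_{H^1}$. There is a constant of the form*

$$
C_\epsilon=\exp\big(C(1+\epsilon^{2/(1-p)})\big)
$$

*with the following property. If*

$$
\|X_0\|_{1,\infty}\le1/C_\epsilon,\qquad u_0(0)=G(m_0(0)),\qquad m_0(1)=\langle K_0,X_0\rangle,
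$$

*then the closed loop (2), (15), (16) has a unique global Lipschitz solution. The gain stays bounded in $H^1$, and*

$$
\|X(t)\|_{1,\infty}\le C_\epsilon e^{-t}\|X_0\|_{1,\infty},\qquad \limsup_{t\to\infty}\frac{\ln\|X(t)\|_{1,\infty}}{t\ln t}\le-\frac1{2T}.\tag{28}
$$

**Proof.** Write $\varrho(t)=\|X(t)\|_{1,\infty}$. The symbol $C_\epsilon$ denotes various constants of the stated form.

*A. Reduction to a drifting linear plant.* A small Lipschitz solution of (2) solves (3) with the nominal speeds and the coefficients

$$
\begin{gathered}
(c_1,c_2)=\int_0^1\big[\nabla_Xf_1(x,\sigma X)-u_x\nabla_X\Lambda(x,\sigma X)\big]d\sigma,\\
(c_3,c_4)=\int_0^1\big[\nabla_Xf_2(x,\sigma X)+m_x\nabla_XM(x,\sigma X)\big]d\sigma,\qquad r=\int_0^1G'(\sigma y)\,d\sigma.
\end{gathered}
$$

Their drift is at most $C\varrho(t)$. Using (3) and integrating by parts in $x$ gives

$$
\Big|\frac d{dt}\langle\hat K,X\rangle\Big|\le C\big(\|\partial_t\hat K\|+\|\hat K\|_{H^1}\big)\|X\|_\infty.\tag{29}
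$$

*B. A priori estimate.* Suppose that a closed-loop solution exists on $[0,t_0]$ and satisfies

$$
\varrho(t)\le\varrho_*e^{-t},\tag{30}
$$

where $\varrho_*\le\varrho_0/2$ is a small constant depending on the plant. We may then take $\delta(t)\le e^{-t}$. Extend the coefficients by the nominal ones after $t_0$, and apply Theorem 1 with $\theta=K-K_0$. This gives $E\le C(1+\epsilon^{2/(1-p)})$. By (17) and (19), $\|\hat K\|_{H^1}+\eta\le C_\epsilon$.

Estimates (18), (20) and (29), together with (4) for $t\le T$, now give

$$
\|X(t)\|_\infty+|U(t)|+|\dot U(t)|\le\Pi(t)\varrho(0)
$$

for a function $\Pi$ that does not depend on $t_0$ or $X_0$. By (18) and (24),

$$
\Pi(t)\le C_\epsilon e^{-t},\qquad \limsup_{t\to\infty}\frac{\ln\Pi(t)}{t\ln t}\le-\frac1{2T}.
$$

Put $a_n=\varrho(2nT)$, and let $\Pi_n$ be the supremum of $\Pi$ on $[2nT,2(n+1)T]$. If $C_\epsilon\varrho(0)$ is small enough, Lemma 3 applies on these intervals, as far as they lie in $[0,t_0]$. It gives

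$$
a_{n+1}\le C\Pi_n\varrho(0)+Ca_n^2,\qquad \varrho(t)\le C\big(a_n+\Pi_n\varrho(0)\big)\ \text{ on }[2nT,2(n+1)T].\tag{31}
$$

Choose $\varrho_*$ so that $C\varrho_*\le e^{-2T}/2$. Then

$$
e^{2(n+1)T}a_{n+1}\le C_\epsilon\varrho(0)+\tfrac12e^{2nT}a_n,
$$

and hence

$$
\varrho(t)\le C_\epsilon e^{-t}\varrho(0),\qquad 0\le t\le t_0.\tag{32}
$$

*C. Continuation.* Let $h\le D/2$. By Lemma 3(c), the output on $[t_0,t_0+h]$ is the same for all admissible continuations of $U$. Thus (16) determines $\hat K$ on this interval.

Apply Lemma 1 to the continuation with constant input. Since $t-D\le t_0$, the bounds (17) remain valid on the new interval. They give $\|\hat K\|_{H^1}+\|\partial_t\hat K\|_{H^1}\le C_\epsilon$ there.

Consider the inputs with $U(t_0)=m(1,t_0)$ and Lipschitz constant at most $R$. They form a complete metric space in the supremum norm. Let $X[U]$ be the open-loop solution, and put $\Phi U=\langle\hat K,X[U]\rangle$, so that $\Phi U(t_0)=m(1,t_0)$. Provided $\varrho(t_0)+R$ is small, (29), (4) and Lemma 3(c) give a constant $1\le A\le C_\epsilon$ with

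$$
\Big|\frac d{dt}\Phi U\Big|\le A(\varrho(t_0)+Rh),\qquad \|\Phi U-\Phi U'\|_\infty\le A\sqrt h\,\|U-U'\|_\infty.
$$

Take $R=2A\varrho(t_0)$ and $h=\min\{D/2,1/(4A^2)\}$. Then $\Phi$ is a contraction of this space into itself. Its fixed point extends the solution to time $t_0+h$, and $\varrho(t)\le C_\epsilon\varrho(t_0)$ on the new interval by Lemma 3(a).

Now take the constant in the hypothesis on $X_0$ large enough. By (32), all the smallness conditions above hold, and (30) persists on $[0,t_0+h]$. The step $h$ does not depend on $t_0$. Induction from $t_0=0$ therefore gives a global solution satisfying (32).

Two Lipschitz solutions that agree up to some time have the same output, and hence the same gain, for a short time afterwards. The $L^2$ estimate for their difference then shows that they continue to agree. This proves uniqueness.

*D. Superexponential rate.* Fix $\kappa\in(0,1)$ and put $B_n=n^{-\kappa n}$. For all large $n$,

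$$
C\Pi_n\varrho(0)\le B_{n+1}/2,\qquad CB_n^2\le B_{n+1}/2.
$$

If $a_n\le B_n$ for one such $n$, then (31) preserves this inequality for all later $n$. Otherwise $a_n>B_n$ for all large $n$, and (31) gives $a_{n+1}\le2Ca_n^2$. Since $a_n\to0$, this forces doubly exponential decay, which contradicts $a_n>B_n$.

Thus $a_n\le B_n$ eventually. Use the second part of (31) and let $\kappa\uparrow1$ to obtain (28). ∎

**Remark 1.** As in [4], a transient input removes the artificial condition $m_0(1)=\langle K_0,X_0\rangle$. On $[0,1]$ apply

$$
U=\langle K_0,X\rangle+(1-t)\big(m_0(1)-\langle K_0,X_0\rangle\big),
$$

and then start (15), (16). For small data, the contraction of part C with frozen gain covers $[0,1]$ in finitely many steps. It bounds $\varrho(1)$ by a constant times $\varrho(0)$. The conclusions of Theorem 3 follow, with constants depending on the plant, $K_0$, $\gamma$ and $p$.

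The ARZ model (1) satisfies Assumption 2 with

$$
D=\frac{L}{|v^*+\rho^*V'(\rho^*)|},\qquad T=D+\frac L{v^*}.
$$

Neither number involves $\tau_{\rm r}$. One speed-limit controller therefore stabilizes the congested equilibrium locally for every $\tau_{\rm r}>0$, from any NO gain in $H^1$. No shock forms, and the deviations of density and speed decay at the rate (28). The admissible neighborhood depends on $\tau_{\rm r}$ and on the initial gain error.

## 6 Conclusion

The uncontrolled boundary of a 2×2 hyperbolic system reveals the control error after one transit time. Correcting the NO gain with this signal removes the accuracy threshold and the known parameter bounds required in [1]. For time-invariant coefficients or square-integrable drift, the decay is superexponential. For nonzero reflection, its leading constant is optimal against such drift. The same decay holds locally for diagonal quasilinear plants, including the nonlinear ARZ model.

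The analysis uses noise-free full-state measurements and the exact value of $D$. Errors in $D$, additive noise and large nonlinear data are not covered.

## Appendix A. Proof of Lemma 3

We use the classical local theory [25]. For $C^1$ data that are compatible to first order, (2) has a unique local $C^1$ solution. It continues as long as its $C^1$ norm stays small. Its first derivatives satisfy the differentiated equations, integrated along characteristics.

*Estimate (a) for $C^1$ data.* Let $N\le1$ be the supremum of $|X|+|X_x|+|X_t|$ up to the current time. Put $\partial_+=\partial_t+\Lambda\partial_x$ and $\partial_-=\partial_t-M\partial_x$. Differentiating (2) in time gives

$$
\partial_+u_t=c_1^\circ u_t+c_2^\circ m_t+O(N^2),\qquad \partial_-m_t=c_3^\circ u_t+c_4^\circ m_t+O(N^2),
$$

with $u_t(0,t)=G'(y)m_t(0,t)$ and $m_t(1,t)=\dot U$. By (2), the quantities $|X|+|X_x|$ and $|X|+|X_t|$ are comparable.

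Integrate along characteristics, first for $m,m_t$ and then for $u,u_t$. Gronwall's inequality gives $N\le C\varrho+CN^2$. For small $\varrho_0$, continuity yields $N\le C\varrho$ and existence on all of $J$. We may also assume that $\lambda/2\le\Lambda\le2\lambda$ and $\mu/2\le M\le2\mu$.

*Estimate (b) for $C^1$ data.* Equation (2) implies

$$
\partial_+m=\frac{\lambda+\mu}{\mu}m_t+O(|X|),\qquad \partial_-u=\frac{\lambda+\mu}{\lambda}u_t+O(|X|).
$$

Define

$$
Q_1=u_t-\frac{\mu c_2^\circ}{\lambda+\mu}m,\qquad Q_2=m_t-\frac{\lambda c_3^\circ}{\lambda+\mu}u.
$$

The cross-couplings of the derivatives cancel, and we obtain

$$
\partial_+Q_1=c_1^\circ Q_1+O(|X|+N^2),\qquad \partial_-Q_2=c_4^\circ Q_2+O(|X|+N^2).
$$

The boundary values are $Q_2(1,t)=\dot U+O(|X|)$ and $Q_1(0,t)=G'(y)Q_2(0,t)+O(|X|)$.

Backward characteristics of $\partial_-$ reach $x=1$ within time $2D$. Hence $|Q_2|$ is bounded by the right-hand side of (b) for $t\ge t_0+2D$. Backward characteristics of $\partial_+$ reach $x=0$ within time $2(T-D)$. Hence the same bound holds for $|Q_1|$ at time $t_0+2T$. This proves (b).

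*Lipschitz data.* Extend the data by constants and mollify them, which does not increase their Lipschitz norms. Restore compatibility by adjusting the values and slopes of the initial state near the endpoints. The adjustments can be taken with heights tending to zero and slopes $O(\varrho)$.

After reducing $\varrho_0$, the resulting $C^1$ solutions satisfy (a) and (b) uniformly. A subsequence converges uniformly, and its derivatives converge weak-$*$. The limit is a Lipschitz solution, and it inherits both estimates.

*Estimate (c) and uniqueness.* The difference $Z$ of two Lipschitz solutions solves a linear system with bounded couplings and the Lipschitz speeds $\Lambda(x,X)$ and $M(x,X)$. Its boundary values satisfy $|Z_1(0,t)|\le C|Z_2(0,t)|$ and $Z_2(1,t)=U-U'$.

The $L^2$ energy estimate, with a large weight on $Z_2$, gives the inequality in (c) and uniqueness. Now apply the same estimate to the left of the curve $\dot x=-2\mu(x)$ issuing from $(1,t_0)$. No flux enters through this curve, so $Z=0$ there. The curve reaches $x=0$ at time $t_0+D/2$, which completes the proof. ∎

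## References

[1] K. Lv, J. Wang, Y. Zhang, H. Yu, Neural operators for adaptive control of freeway traffic, arXiv:2410.20708.

[2] A. Aw, M. Rascle, Resurrection of "second order" models of traffic flow, SIAM J. Appl. Math. 60 (2000).

[3] H. M. Zhang, A non-equilibrium traffic model devoid of gas-like behavior, Transp. Res. B 36 (2002).

[4] J.-M. Coron, R. Vazquez, M. Krstic, G. Bastin, Local exponential $H^2$ stabilization of a 2×2 quasilinear hyperbolic system using backstepping, SIAM J. Control Optim. 51 (2013).

[5] J.-M. Coron, L. Hu, G. Olive, P. Shang, Boundary stabilization in finite time of one-dimensional linear hyperbolic balance laws with coefficients depending on time and space, J. Differential Equations 271 (2021).

[6] H. Yu, M. Krstic, Traffic congestion control for Aw–Rascle–Zhang model, Automatica 100 (2019).

[7] H. Yu, M. Krstic, Adaptive output feedback for Aw–Rascle–Zhang traffic model in congested regime, American Control Conference, 2018.

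[8] H. Anfinsen, O. M. Aamo, Adaptive Control of Hyperbolic PDEs, Springer, 2019.

[9] J. Wang, M. Krstic, Output-positive adaptive control of hyperbolic PDE-ODE cascades, arXiv:2309.05596.

[10] L. Lu, P. Jin, G. Pang, Z. Zhang, G. E. Karniadakis, Learning nonlinear operators via DeepONet based on the universal approximation theorem of operators, Nat. Mach. Intell. 3 (2021).

[11] L. Bhan, Y. Shi, M. Krstic, Neural operators for bypassing gain and control computations in PDE backstepping, arXiv:2302.14265.

[12] S. Wang, M. Diagne, M. Krstic, Backstepping neural operators for 2×2 hyperbolic PDEs, arXiv:2312.16762.

[13] R. Vazquez, M. Krstic, Gain-only neural operators for PDE backstepping, arXiv:2403.19344.

[14] M. Lamarque, L. Bhan, Y. Shi, M. Krstic, Adaptive neural-operator backstepping control of a benchmark hyperbolic PDE, arXiv:2401.07862.

[15] X. Zhang, Y. Xiao, X. Xu, B. Luo, Intelligent acceleration adaptive control of linear 2×2 hyperbolic PDE systems, arXiv:2411.04461.

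[16] M. Krstic, Adaptive and neural operator control of nonlinear Volterra hyperbolic PDEs, arXiv:2607.06425.

[17] Y. Zhang, N. Espitia, J. Auriol, H. Yu, Event-triggered gain scheduling of 2×2 linear hyperbolic PDEs via neural operators, arXiv:2606.31052.

[18] G. C. Goodwin, P. J. Ramadge, P. E. Caines, Discrete-time multivariable adaptive control, IEEE Trans. Automat. Control 25 (1980).

[19] D. E. Miller, Classical pole placement adaptive control revisited: exponential stabilization, arXiv:1705.01494.

[20] D. E. Miller, M. T. Shahab, Classical d-step-ahead adaptive control revisited: linear-like convolution bounds and exponential stability, American Control Conference, 2019.

[21] G. Long, F. Ling, J. G. Proakis, The LMS algorithm with delayed coefficient adaptation, IEEE Trans. Acoust. Speech Signal Process. 37 (1989).

[22] N. Cesa-Bianchi, P. M. Long, M. K. Warmuth, Worst-case quadratic loss bounds for prediction using linear functions and gradient descent, IEEE Trans. Neural Netw. 7 (1996).

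[23] J. Duchi, E. Hazan, Y. Singer, Adaptive subgradient methods for online learning and stochastic optimization, J. Mach. Learn. Res. 12 (2011).

[24] T. Li, Controllability and Observability for Quasilinear Hyperbolic Systems, AIMS, 2010.

[25] T. Li, W. Yu, Boundary Value Problems for Quasilinear Hyperbolic Systems, Duke University Mathematics Series V, 1985.
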